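# A SHORT DERIVATION OF THE OPTIMIZED ALLOCATION IN WEIGHTED ENSEMBLE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Aristoff and Zuckerman on replica allocation in weighted ensemble (WE) sampling. These split the variance of the time average of a bounded observable into selection and mutation terms, and identify the allocation that minimizes a single mutation term. The proof is a telescoping sum followed by a completed square, and it allows any unbiased resampling inside the bins. The same sum controls the total variance when the chain is finite and ergodic and each bin is one state. In that setting, we show that the allocation is optimal as first the time horizon and then the number of replicas tend to infinity, provided its exact value function is strictly positive. Without positivity it can miss the optimum by an arbitrarily large factor.

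**Key words.** Markov chains, weighted ensemble, resampling, steady state, Poisson equation, variance reduction

**AMS subject classifications.** 65C05, 65C40, 60J22

## 1. Introduction

Weighted ensemble (WE), introduced by Huber and Kim [9], simulates weighted replicas of a Markov chain and repeatedly resamples them within bins. The number of replicas given to each bin, called the allocation, has no effect on the mean of the resulting estimates [13]. It can have a large effect on their variance; see [3] for a review.

Building on [1], Aristoff and Zuckerman [4] derived an allocation for steady-state averages. Their main result is this allocation, justified by their Propositions 3–7 and equations (24)–(28). We collect those statements as Theorem 2 and prove it from the definition of the algorithm.

The proof in [4] identifies a Doob martingale by backward induction, then expands second moments over pairs of particles and pairs of times. The simplest treatment known to us is the later one in [2, Section 5], completed in [5, Sections 3.4 and 4]. It removes those expansions by using orthogonality of martingale differences and independence of mutations. We keep these two ingredients and replace each of four other steps by a one-line identity.

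| Step | In [2, 5] | Here |
|---|---|---|
| Finding the martingale | Repeated conditioning of all later generations | The telescoping sum (13) |
| Minimization | Lagrange multipliers | The completed square (14) |
| Infinite horizon | A series, summed using uniform geometric ergodicity | The finite sum (15) |
| Zero selection variance for one-point bins | A variance formula for a specific resampling scheme, independent across bins | Selection leaves the empirical measure unchanged |

That treatment is already short, so the saving in length is moderate. The main simplification is that no conditional expectation is computed across more than one step.

Our identity also has a free terminal condition. A second choice of it gives Theorem 3, which addresses the suggestion in [4, Section 5.3] that for one-point bins the allocation asymptotically minimizes the total variance. The closest earlier work on this question is by Webber, Aristoff and Simpson [12]. They prove the lower bound of Theorem 3 for geometrically ergodic chains on general state spaces, and construct a scheme with multinomial resampling that approaches it. Our upper bound concerns finite chains only, but it is explicit and applies to the integer allocation of [4] itself. We have not found that bound, or the example in Section 4.2, in the literature.

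The tools are classical. Telescoping a particle error into one-step errors is standard in sequential Monte Carlo [6], and a fixed-time WE version underlies [1]. Obtaining a martingale from the Poisson equation goes back to Gordin and Lifšic [7]. The minimization is Neyman's [10], and completing the square is a form of Stuart's Cauchy–Schwarz argument [11].

Section 2 recalls the algorithm and Section 3 states the results. Section 4 gives two examples that explain the hypotheses. The proofs are in Section 5.

## 2. Algorithm

Let $K$ be a Markov kernel with unique stationary distribution $\mu$, on a standard Borel space divided into finitely many measurable bins. Let $f$ be an observable. All functions are bounded and measurable, and $\nu(a)$ denotes $\int a\,d\nu$.

At time $t$ there are $N$ particles, called parents, with nonnegative weights summing to 1. Their total weight in bin $r$ is $\omega_t(r)$, and the bin is *occupied* if $\omega_t(r)>0$. Sums over bins run over the occupied ones.

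### 2.1. Selection and mutation

**Algorithm 1.** Start from arbitrary, possibly random, parents and weights. Repeat the following for $t=0,1,2,\dots$

- *Allocation.* Choose integers $N_t(r)\ge1$ for the occupied bins, with sum $N$. The choice may be randomized and may depend on the past.
- *Selection.* In each occupied bin $r$, create exactly $N_t(r)$ children, each a copy of a parent in that bin and each of weight $\omega_t(r)/N_t(r)$. Given the past and the allocation, a parent of weight $\omega$ has $N_t(r)\omega/\omega_t(r)$ children on average.
- *Mutation.* Given everything so far, move the children independently according to $K$. They keep their weights and become the next parents.

Algorithm 2 of [4], which uses systematic resampling, is a special case.

### 2.2. The value function

For a kernel $P$ and a function $a$, write $\operatorname{Var}_P a=P(a^2)-(Pa)^2$. Let $Q$ be a stochastic matrix on the bins with unique stationary distribution $\pi$, and let $u$ be a function on the bins. These serve as models of $K$ and $f$, and may be changed between generations. The *value function* $v$ is defined by

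$$
\phi-Q\phi=u-\pi(u),\qquad v=\sqrt{\operatorname{Var}_Q\phi}. \tag{1}
$$

Uniqueness of $\pi$ makes the null space of $I-Q$ one-dimensional, so $\phi$ exists and is unique up to a constant. The equation in [4] has the extra term $\pi\pi^T\phi/\|\pi\|_2^2$. Multiplying that equation by $\pi^T$ shows that the term vanishes, so it only fixes the constant.

We call $Q$ *ergodic* if $Q^n(r,\cdot)\to\pi$ for every $r$.

### 2.3. Optimized particle allocation

For a function $w\ge0$ on the bins, consider the real-valued allocation

$$
n(r)=\frac{N\,\omega_t(r)w(r)}{A},\qquad A=\sum_r\omega_t(r)w(r). \tag{2}
$$

The *optimized allocation* is the case $w=v$. To obtain integers, [4] gives one child to each of the $m_t$ occupied bins and divides the rest proportionally, so that

$$
\left|N_t(r)-1-(N-m_t)\frac{\omega_t(r)w(r)}{A}\right|<1 \tag{3}
$$

for every occupied bin. When $A=0$ we allow any allocation.

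## 3. Mathematical framework

Denote the parents and their weights by $\xi_t^i,\omega_t^i$, and the children and their weights by $\hat\xi_t^i,\hat\omega_t^i$. Set

$$
\eta_t=\sum_{i=1}^N\omega_t^i\delta_{\xi_t^i},\qquad
\hat\eta_t=\sum_{i=1}^N\hat\omega_t^i\delta_{\hat\xi_t^i},\qquad
\theta=\sum_{t=1}^T\eta_t(f).
$$

The WE estimate of $\mu(f)$ is $\theta_T=\theta/T$. Let $\mathcal F_t\subset\tilde{\mathcal F}_t\subset\hat{\mathcal F}_t$ record the history before the $t$-th allocation, after that allocation, and after the $t$-th selection.

Put $D_t=\mathbb E[\theta\mid\mathcal F_t]$ and $\hat D_t=\mathbb E[\theta\mid\hat{\mathcal F}_t]$. The selection and mutation variances are

$$
\mathrm{Sel}_t=\mathbb E[(\hat D_t-D_t)^2\mid\mathcal F_t],\qquad
\mathrm{Mut}_t=\mathbb E[(D_{t+1}-\hat D_t)^2\mid\hat{\mathcal F}_t].
$$

Finally, let $h_t=\sum_{s=0}^{T-t}K^sf$, with $h_{T+1}=0$.

### 3.1. The main theorem

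**Theorem 2** (Aristoff and Zuckerman). *In Algorithm 1, the following hold for $0\le t<T$.*

**(a)** *The Doob martingale is given by*

$$
D_t=\sum_{s=1}^t\eta_s(f)+\eta_t(Kh_{t+1}),\qquad
\hat D_t=\sum_{s=1}^t\eta_s(f)+\hat\eta_t(Kh_{t+1}), \tag{4}
$$

*and*

$$
\operatorname{Var}\theta=\operatorname{Var}D_0+\sum_{s=0}^{T-1}\mathbb E[\mathrm{Sel}_s+\mathrm{Mut}_s]. \tag{5}
$$

**(b)** *With $v_{t,T}(r)^2=\eta_t(\mathbf 1_r\operatorname{Var}_Kh_{t+1})/\omega_t(r)$, where $\mathbf 1_r$ is the indicator of bin $r$,*

$$
\mathrm{Mut}_t=\sum_{i=1}^N(\hat\omega_t^i)^2\operatorname{Var}_Kh_{t+1}(\hat\xi_t^i), \tag{6}
$$

$$
\mathbb E[\mathrm{Mut}_t\mid\tilde{\mathcal F}_t]=\sum_r\frac{\omega_t(r)^2\,v_{t,T}(r)^2}{N_t(r)}. \tag{7}
$$

**(c)** *Let $w\ge0$. Over real $n(r)\ge0$ with sum $N$, the minimum of $\sum_r\omega_t(r)^2w(r)^2/n(r)$ is $A^2/N$. If $A>0$, then (2) is the only minimizer. Here $0/0=0$, and $c/0=\infty$ for $c>0$.*

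**(d)** *As $k\to\infty$, we have $\operatorname{Var}_Q\big(\sum_{s=0}^{k-1}Q^su\big)(r)\to v(r)^2$ at every $r$ with $\pi(r)>0$, and at every $r$ if $Q$ is ergodic.*

**(e)** *Suppose each bin is one point, and take $Q=K$ and $u=f$. Then $\mathrm{Sel}_t=0$. If $K$ is ergodic, or if $\mu(r)>0$ for every occupied $r$, then*

$$
\lim_{T\to\infty}\mathbb E[\mathrm{Mut}_t\mid\tilde{\mathcal F}_t]=\sum_r\frac{\omega_t(r)^2\,v(r)^2}{N_t(r)}=:V_t. \tag{8}
$$

Part (a) contains Propositions 3 and 4 of [4]. The latter is (5) written with a mean-zero remainder. At $t=0$, the formula for $D_t$ printed in [4] has an extra $\eta_0(f)$, which is not a term of $\theta$. Part (b) contains Proposition 5, and (7) is the exact bin-level formula that appears in [5]. Part (e) contains Propositions 6 and 7. Proposition 6 leaves its ergodicity hypothesis implicit, and Section 4.1 shows that one is needed.

For general bins, [4] replaces the unknown $v_{t,T}(r)^2$ in (7) by $\operatorname{Var}_Q(\sum_{s=0}^{T-t-1}Q^su)(r)$. This is a modeling approximation, with no error bound claimed there or here. Once it is made, (c) gives equation (28) of [4], and (d) turns that into the optimized allocation.

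### 3.2. The total variance

Theorem 2 minimizes one term of (5) at a time. The next result concerns their sum. Write $\underline\sigma^2$ and $\overline\sigma^2$ for the lower and upper limits of $T\operatorname{Var}\theta_T$ as $T\to\infty$.

**Theorem 3.** *Suppose there are $m$ bins, each one point, and $K$ is ergodic. Define $v$ using $Q=K$ and $u=f$. Then every allocation satisfies $\underline\sigma^2\ge\mu(v)^2/N$.*

*Suppose also that $N>m$, and that (3) holds at all times for a fixed, strictly positive $w\ge v$. Then, with $\kappa=\max w/\min w$,*

$$
\overline\sigma^2\le\frac{\mu(w)^2}{N-m}+\frac{\kappa\,[\mu(w^2)-\mu(w)^2]}{(N-m)^2}. \tag{9}
$$

If $v>0$ everywhere, the optimized allocation therefore attains the lower bound up to $O(N^{-2})$. For any $v$ and any $\delta>0$, the choice $w=v+\delta$ gives $\limsup_{N\to\infty}N\overline\sigma^2\le(\mu(v)+\delta)^2$.

Adding $\delta$ reserves some particles for allocation by bin weight alone. We claim no novelty for this safeguard; compare defensive mixtures [8], the threshold in [1], and the construction in [12].

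## 4. Examples

Both examples have three states, each its own bin.

### 4.1. A periodic chain with a transient state

Let state 1 jump to 2 or 3 with equal probability, and let 2 and 3 jump to each other. The stationary distribution is unique. Take $f=\mathbf 1_2$.

The difference $h_1(2)-h_1(3)$ is 1 for odd $T$ and 0 for even $T$. Hence $\operatorname{Var}_Kh_1(1)$ alternates between $1/4$ and $0$. If all particles start at state 1, the limit in (8) does not exist for $t=0$.

### 4.2. A value function with zeros

For $0<p\le1/2$, consider the ergodic chain

$$
K=\begin{pmatrix}1-p&p&0\\0&1/2&1/2\\1-p&p&0\end{pmatrix},\qquad
\mu=\frac{(1-p,\;2p,\;p)}{1+2p},
$$

with $f=(0,-1,2)$. Then $\mu(f)=0$, the vector $\phi=(0,0,2)$ solves (1), and $v=(0,1,0)$. We show in Section 5.4 that the optimized allocation, implemented by (3), has

$$
\liminf_{N\to\infty}N\underline\sigma^2\ \ge\ p\,\mu(1)^2=\frac{(1-p)^2}{4p}\,\mu(v)^2. \tag{10}
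$$

The factor $(1-p)^2/(4p)$ is unbounded as $p\to0$. For each $p$, by contrast, the allocation with $w=v+\delta$ brings the factor as close to 1 as desired.

The loss arises because the optimized allocation puts all the weight of state 1 on one particle. This costs nothing in the current generation, but it makes the next weight of state 2 highly variable.

## 5. Mathematical analysis

Sections 5.1–5.3 contain the whole proof of Theorem 2.

### 5.1. One generation

A parent of weight $\omega$ in an occupied bin $r$ has on average $N_t(r)\omega/\omega_t(r)$ children, each of weight $\omega_t(r)/N_t(r)$. It therefore passes on expected weight $\omega$, and for every function $a$,

$$
\mathbb E[\hat\eta_t(a)\mid\tilde{\mathcal F}_t]=\eta_t(a). \tag{11}
$$

Given $\hat{\mathcal F}_t$, the terms of $\eta_{t+1}(a)=\sum_i\hat\omega_t^i\,a(\xi_{t+1}^i)$ are independent, so

$$
\mathbb E[\eta_{t+1}(a)\mid\hat{\mathcal F}_t]=\hat\eta_t(Ka),\qquad
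\operatorname{Var}(\eta_{t+1}(a)\mid\hat{\mathcal F}_t)=\sum_i(\hat\omega_t^i)^2\operatorname{Var}_Ka(\hat\xi_t^i). \tag{12}
$$

### 5.2. A telescoping sum

**Proposition 4.** *Let $g_1,\dots,g_{T+1}$ satisfy $g_t=f+Kg_{t+1}$ for $1\le t\le T$. For $0\le t<T$, put*

$$
S_t=\hat\eta_t(Kg_{t+1})-\eta_t(Kg_{t+1}),\qquad
M_t=\eta_{t+1}(g_{t+1})-\hat\eta_t(Kg_{t+1}).
$$

*Then $S_0,M_0,S_1,M_1,\dots$ are martingale differences for $\mathcal F_0\subset\hat{\mathcal F}_0\subset\mathcal F_1\subset\cdots$, and for $0\le k\le T$,*

$$
\sum_{t=1}^k\eta_t(f)+\eta_k(Kg_{k+1})=\eta_0(Kg_1)+\sum_{t=0}^{k-1}(S_t+M_t). \tag{13}
$$

*Proof.* By (11) and (12), $\mathbb E[S_t\mid\mathcal F_t]=0$ and $\mathbb E[M_t\mid\hat{\mathcal F}_t]=0$. To obtain (13), sum the identity

$$
S_t+M_t=\eta_{t+1}(f)+\eta_{t+1}(Kg_{t+2})-\eta_t(Kg_{t+1}).\qquad\square
$$

### 5.3. Variance minimization

*Proof of Theorem 2.* **(a)** Take $g_t=h_t$. At $k=T$ the left side of (13) is $\theta$. The conditional expectations of $\theta$ are thus the partial sums on the right:

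$$
D_0=\eta_0(Kh_1),\qquad \hat D_t=D_t+S_t,\qquad D_{t+1}=\hat D_t+M_t.
$$

Now (13) at $k=t$ gives (4), and orthogonality of martingale differences gives (5).

**(b)** Since $\mathrm{Mut}_t=\mathbb E[M_t^2\mid\hat{\mathcal F}_t]$, equation (6) is (12) with $a=h_{t+1}$. Grouped by bins, it reads

$$
\mathrm{Mut}_t=\sum_r\frac{\omega_t(r)}{N_t(r)}\,\hat\eta_t(\mathbf 1_r\operatorname{Var}_Kh_{t+1}).
$$

The coefficients are $\tilde{\mathcal F}_t$-measurable, so (11) gives (7).

**(c)** Put $a_r=\omega_t(r)w(r)$. Whenever the left side below is finite,

$$
\sum_r\frac{a_r^2}{n(r)}=\frac{A^2}{N}+\sum_{r:\,n(r)>0}\frac1{n(r)}\Big(a_r-\frac{A\,n(r)}{N}\Big)^2. \tag{14}
$$

For $A>0$, the last sum vanishes exactly at (2). For $A=0$, both sides vanish.

**(d)** By (1),

$$
\sum_{s=0}^{k-1}Q^su=k\,\pi(u)+\phi-Q^k\phi. \tag{15}
$$

Standard deviation is a seminorm that vanishes on constants, so it suffices to show that $\operatorname{Var}_Q(Q^k\phi)(r)\to0$. If $Q$ is ergodic, this holds because $Q^k\phi$ tends to a constant. If $\pi(r)>0$, it holds because the nonnegative numbers

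$$
\pi\big(\operatorname{Var}_Q(Q^k\phi)\big)=\pi\big((Q^k\phi)^2\big)-\pi\big((Q^{k+1}\phi)^2\big)
$$

have a finite sum.

**(e)** Both $\eta_t$ and $\hat\eta_t$ give mass $\omega_t(r)$ to the point $r$. Hence $\hat\eta_t=\eta_t$, so $S_t=0$ and $\mathrm{Sel}_t=0$. Also $v_{t,T}(r)^2=\operatorname{Var}_Kh_{t+1}(r)$, so (8) follows from (7) and part (d) with $k=T-t$. $\square$

### 5.4. Total variance for one-point bins

*Proof of Theorem 3.* Apply Proposition 4 with $g_t=\phi-t\mu(f)$, which satisfies the recursion by (1). Since $\hat\eta_t=\eta_t$, it gives

$$
\theta-T\mu(f)=\eta_0(K\phi)-\eta_T(K\phi)+\sum_{t=0}^{T-1}M_t.
$$

By (12), $\mathbb E[M_t^2\mid\hat{\mathcal F}_t]=V_t\le\max v^2$. The sum therefore has variance $\sum_t\mathbb EV_t=O(T)$. The other terms on the right are bounded, so by Cauchy–Schwarz,

$$
T\operatorname{Var}\theta_T=\frac1T\sum_{t=0}^{T-1}\mathbb EV_t+O(T^{-1/2}). \tag{16}
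$$

Also by (12), $\mathbb E\,\eta_t(a)=\mathbb E\,\eta_0(K^ta)\to\mu(a)$ for every $a$.

*Lower bound.* Theorem 2(c) gives $V_t\ge\eta_t(v)^2/N$. With (16) and Jensen's inequality,

$$
N\underline\sigma^2\ \ge\ \liminf_{t\to\infty}\mathbb E[\eta_t(v)^2]\ \ge\ \mu(v)^2. \tag{17}
$$

*Upper bound.* By (3), $N_t(r)\ge(N-m)\,\omega_t(r)w(r)/\eta_t(w)$. Since $v\le w$, this implies

$$
V_t\le\frac{\eta_t(w)^2}{N-m},\qquad \hat\omega_t^i\le\epsilon:=\frac{\kappa}{N-m}. \tag{18}
$$

Using the bound on the weights in (12), we get

$$
\mathbb E[\eta_{t+1}(a)^2\mid\hat{\mathcal F}_t]\le\eta_t(Ka)^2+\epsilon\,\eta_t\big(K(a^2)-(Ka)^2\big).
$$

Define $\Phi_t(a)=\mathbb E[\eta_t(a)^2-\epsilon\,\eta_t(a^2)]$. Because $\mathbb E\,\eta_t(K(a^2))=\mathbb E\,\eta_{t+1}(a^2)$, the last display yields $\Phi_{t+1}(a)\le\Phi_t(Ka)$. Thus

$$
\Phi_t(w)\le\Phi_0(K^tw)\longrightarrow(1-\epsilon)\mu(w)^2,
$$

and so

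$$
\limsup_{t\to\infty}\mathbb E[\eta_t(w)^2]\le\mu(w)^2+\epsilon\,[\mu(w^2)-\mu(w)^2].
$$

Together with (16) and (18), this proves (9). $\square$

*Proof of (10).* In Section 4.2 we have $\eta_t(v)=\omega_t(2)$. When states 1 and 2 are both occupied, (3) with $w=v$ forces $N_t(1)=1$. That child has weight $\omega_t(1)$ and moves to state 2 with probability $p$.

Each of the $N$ children, wherever it is, moves to state 2 with probability at least $p$. Hence $\mathbb P(\omega_t(2)=0)\le(1-p)^N$ for $t\ge1$, and

$$
\mathbb E[\omega_{t+1}(2)^2]\ \ge\ p\,\mathbb E\big[\omega_t(1)^2\mathbf 1_{\omega_t(2)>0}\big]\ \ge\ p\big[(\mathbb E\,\omega_t(1))^2-(1-p)^N\big].
$$

The first inequality in (17) now gives $N\underline\sigma^2\ge p[\mu(1)^2-(1-p)^N]$. Let $N\to\infty$. $\square$
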